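# Monotone Adaptive Submodular Maximization under a Budget: The Optimal Ratio $\frac{e-1}{2e-1}$, with Applications to Incentivized Social Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized social advertising, a platform recruits seed users one at a time, pays each a fee, and observes the outcome before choosing again. The underlying problem is to maximize an adaptive monotone, adaptive submodular function under a budget that must hold in every realization. Its non-adaptive version admits the ratio $1-1/e$, while the standard adaptive guarantee is half of that. We determine the optimal adaptive ratio. Given conditional marginal gains, a random choice between a greedy policy and the best single item achieves $\gamma=\frac{e-1}{2e-1}\approx0.387$. Unless NP = RP, no polynomial-time policy achieves a larger constant, even for coverage functions with an explicitly listed, correlated prior. We then study the revenue objective of Tang and Yuan, the expected minimum of the engagements and the unspent budget. We assume that the engagement function is monotone and observable, and that its truncations are adaptive submodular. Here too $\gamma$ cannot be beaten. We achieve $(1-4\sqrt\varepsilon)\gamma$ if no seed can add engagements worth more than an $\varepsilon$ fraction of the budget, and $2/7$ without this restriction. All guarantees allow arbitrary positive fees.

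## 1. Introduction

A social advertising campaign begins with a few paid endorsers, called seeds, and spreads through their followers. Tang and Yuan (2021) study campaigns in which one budget $B$ pays both for the seeds and for the engagements they cause. If the seeds $S$ cost $c(S)$ and produce engagements worth $g(S,\Phi)$ under a random realization $\Phi$, the platform earns
$$f(S,\Phi)=\min\{g(S,\Phi),\,B-c(S)\}.$$
Their adaptive policy tosses a fair coin between a benefit-cost greedy policy and the best single seed. Its guarantee is below $0.099$ and tends to zero as the largest fee approaches $B$. The analysis uses only the adaptive submodularity of truncated engagement counts, so it applies well beyond social networks.

How good can such a general guarantee be? When fees are large compared with the value of engagements, the problem becomes that of maximizing $\mathbb E[g]$ under a hard budget. The best general bound we know of for that problem is $(1-1/e)/2\approx0.316$. Without adaptivity, guessing a few optimal items raises the ratio to $1-1/e$. It is natural to expect that a more elaborate adaptive policy would do the same. We show that this is impossible unless NP = RP, and that a suitably weighted choice between greedy and a single item is optimal.

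**Our Results:** Throughout, let
$$\lambda=\frac{e}{e-1},\qquad \gamma=\frac1{1+\lambda}=\frac{e-1}{2e-1}.$$

- For every adaptive monotone, adaptive submodular function and arbitrary positive costs, we obtain a $\gamma$-approximation to the optimal adaptive policy under a hard budget (Theorem 1). The main tool is a randomized stopping rule that appears only in the analysis.
- For the revenue objective, suppose that $g$ is monotone and observable and has adaptive submodular truncations, as in the independent cascade model with full-adoption feedback. We obtain the ratio $(1-4\sqrt\varepsilon)\gamma$ when each seed adds at most $\varepsilon B$ to $g$ (Theorem 2), and $2/7$ in general (Theorem 3).
- It is NP-hard to beat $\gamma$ by a constant in any of these settings (Theorem 4). Thus Theorem 1 is optimal, and Theorem 2 is optimal as $\varepsilon\to0$.

The hard instances are coverage functions with correlated states. They are not independent cascade networks, so a better ratio that exploits the structure of that model is not excluded. For the revenue objective with unrestricted cascades, a gap remains between $2/7$ and $\gamma$.

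## 2. Related Work

*Influence Maximization and Social Advertising.* Kempe et al. (2003) proved that influence in the independent cascade model is submodular. Aslay et al. (2017) introduced revenue maximization with paid seeds, and Han et al. (2021) gave improved algorithms. The objective $f$ and its adaptive version are due to Tang and Yuan (2021).

*Submodular Optimization.* Taking the better of greedy and a single item goes back to Wolsey (1982) and Khuller et al. (1999). Sviridenko (2004) reached $1-1/e$ by enumeration, which is optimal by Feige (1998). The constant $\gamma$ already occurs in the non-adaptive analysis of Cohen and Katzir (2008). It is not tight in that setting, where the better of greedy and a single item achieves at least $0.427$ (Feldman et al. 2023).

Golovin and Krause (2011) introduced adaptive submodularity and proved the ratio $1-1/e$ for a cardinality constraint. Under a hard budget, discarding the item that overflows gives $(1-1/e)/2$; see Tang and Yuan (2020) and Parthasarathy (2020).

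We borrow three familiar ideas. Exponential time weights are used in distorted greedy algorithms (Harshaw et al. 2019, Feldman 2021). Items that carry only information are used by Golovin and Krause (2011) to prove hardness for objectives that are *not* adaptive submodular. Splitting a secret into additive shares is standard (Ito et al. 1987).

## 3. Preliminaries and Problem Statement

### 3.1. Adaptive Submodularity and Engagement Functions

Let $\mathcal V$ be a finite set of items with fees $0<c(v)\le B$. A random realization $\Phi$, with finite support, assigns a state to every item. States may be correlated. A policy selects items sequentially and sees the state of each selected item.

The utility satisfies $g(S,\Phi)\ge0$ and $g(\emptyset,\Phi)=0$. We usually omit the argument $\Phi$. Define
$$\Delta(v\mid S)=\mathbb E\big[g(S\cup\{v\})-g(S)\ \big|\ \text{the states of the items in }S\big].$$
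This is zero for $v\in S$. Define $\Delta_\theta(v\mid S)$ in the same way for the truncation $\min\{g,\theta\}$.

**Definition 1** (Golovin and Krause 2011). The function $g$ is *adaptive monotone* if $\Delta(v\mid S)\ge0$. It is *adaptive submodular* if $\Delta(v\mid S)\ge\Delta(v\mid S')$ whenever $S\subseteq S'$. Both conditions must hold for every item and every realization in the support.

We use the following fact throughout. Suppose a policy selects $v$ after the set $S$, and fixes $\theta$ before seeing the state of $v$. Conditional on the history, the increments of $g$ and $\min\{g,\theta\}$ have means $\Delta(v\mid S)$ and $\Delta_\theta(v\mid S)$. Indeed, once the policy's own randomness is fixed, a possible history occurs exactly when $\Phi$ agrees with the states it records.

**Definition 2.** We call $g$ an *engagement function* if:

1. $g(\cdot,\phi)$ is monotone for every realization $\phi$;
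2. $g(S)$ is determined by the states of the items in $S$;
3. $\min\{g,\theta\}$ is adaptive submodular for every $\theta\ge0$.

The independent cascade model with full-adoption feedback has these properties. The third is Lemma 7 of Tang and Yuan (2021). Taking $\theta$ large shows that every engagement function satisfies Definition 1.

For an engagement function, put $Y=g(S\cup\{v\})-g(S)$. Then
$$\Delta_\theta(v\mid S)=\mathbb E\big[\min\{Y,(\theta-g(S))^+\}\ \big|\ \text{the states of }S\big].\tag{1}$$
In particular, $\Delta_\theta(v\mid S)$ is nondecreasing in $\theta$ and is at most $\Delta(v\mid S)$.

### 3.2. The Two Selection Problems

Let $S$ denote the final set selected by a policy.

> **P.1** ($g$ adaptive monotone and adaptive submodular): Maximize $\mathbb E[g(S)]$ subject to $c(S)\le B$ in every realization.
>
> **P.2** ($g$ an engagement function): Maximize $\mathbb E[f(S)]=\mathbb E[\min\{g(S),B-c(S)\}]$.

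We write $g_{avg}(\pi)$ and $f_{avg}(\pi)$ for these expectations under a policy $\pi$. In either problem, $\pi^*$ is a deterministic optimal policy, $O$ is the set it selects, and $\mathrm{OPT}$ is its value. Our policies evaluate $O(|\mathcal V|^2)$ conditional marginals, which we assume an oracle supplies.

## 4. Adaptive Selection under a Hard Budget

### 4.1. Design of the Policy

There are two candidate policies.

- **Design of $\pi^1$.** Given the current set $S$, consider the unselected items $v$ with $c(S)+c(v)\le B$. Select one that maximizes $\Delta(v\mid S)/c(v)$ and observe its state. Stop when no item fits.
- **Design of $\pi^2$.** Select one item attaining $M=\max_v\Delta(v\mid\emptyset)$.

The policy $\pi^s$ runs $\pi^1$ with probability $\lambda\gamma$ and $\pi^2$ with probability $\gamma$. Unlike the greedy policy of Tang and Yuan, $\pi^1$ passes over unaffordable items and continues.

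### 4.2. Performance Analysis

We will show that $\mathrm{OPT}\le\lambda g_{avg}(\pi^1)+M$. Without adaptivity, one proves this by deleting the costliest optimal item and fitting the greedy analysis to the cost of the rest. With adaptivity, that cost is random and may be unknown to the greedy policy. The usual comparison with $\pi^*$ holds only in expectation, and only at times that a policy can recognize. The next lemma supplies one such time that works for all costs at once.

**Lemma 1 (Stopping rule).** *Fix $b,M>0$, and let $U$ have density $a(u)=e^u/(e-1)$ on $[0,1]$. There is a rule that assigns to every sequence $(z_t,r_t)_{t=1}^T$ with $z_t>0$ and $r_t\ge0$ a random index $\tau\in\{1,\dots,T+1\}$ and a number $D\ge M$, with the following properties. The number $D$ does not depend on $U$. Whether $\tau\le t$ depends only on $U$ and the first $t$ pairs. With $r_{T+1}=0$:*

*(a) $\mathbb E_U[r_\tau]\le D/b$.*

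*(b) $\sum_{t<\tau}z_t\le b-bM/D$ for every value of $U$.*

*(c) $\mathbb E_U\big[\sum_{t<\tau}r_tz_t\big]+D\le\lambda\sum_{t\le T}r_tz_t+M$.*

*Proof:* Put $s_t=z_1+\dots+z_t$, with $s_0=0$ and $s_{T+1}=\infty$. We move a point $s(u)$, starting from $s(0)=0$, as $u$ runs through $[0,1]$. Let $t(u)$ be the index $t$ with $s_{t-1}\le s(u)<s_t$, and set
$$R(u)=\max\{b\,a(u)\,r_{t(u)},\,M\},\qquad s'(u)=b\Big(1-\frac{M}{R(u)}\Big).$$
While $t(u)$ is constant, the speed is a continuous nonnegative function of $u$. The motion is therefore defined one interval at a time, and the time at which it reaches $s_t$, if it does, depends only on the first $t$ pairs. Let
$$\tau=t(U),\qquad D=\int_0^1R(u)\,du.$$

Part (a) follows by integrating $a(u)r_{t(u)}\le R(u)/b$.

For (b), Jensen's inequality gives
$$b-s(1)=bM\int_0^1\frac{du}{R(u)}\ge\frac{bM}{D},$$
and $s_{\tau-1}\le s(U)\le s(1)$.

For (c), observe that $a(u)r_{t(u)}s'(u)=R(u)-M$, whichever term attains the maximum in $R(u)$. Also, $\Pr[U>u]=\lambda-a(u)$. Hence
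$$
\begin{aligned}
\mathbb E_U\Big[\sum_{t<\tau}r_tz_t\Big]
&\le\mathbb E_U\int_0^U r_{t(u)}s'(u)\,du\\
&=\int_0^1(\lambda-a(u))\,r_{t(u)}s'(u)\,du\\
&\le\lambda\sum_{t\le T}r_tz_t-(D-M).\qquad\Box
\end{aligned}
$$

**Theorem 1.** *For P.1, $\mathrm{OPT}\le\lambda\,g_{avg}(\pi^1)+g_{avg}(\pi^2)$. Consequently, $g_{avg}(\pi^s)\ge\gamma\,\mathrm{OPT}$.*

*Proof:* If $M=0$, all marginals vanish and $\mathrm{OPT}=0$. Assume $M>0$.

Let $v_1,\dots,v_T$ be the items selected by $\pi^1$, and let $S_t=\{v_1,\dots,v_t\}$. Apply Lemma 1, with $U$ independent of $\Phi$, to
$$b=B,\qquad z_t=c(v_t),\qquad r_t=\Delta(v_t\mid S_{t-1})/c(v_t).$$
The pair $(z_t,r_t)$ is known before $v_t$ is selected. Thus $S=S_{\tau-1}$ is the output of a valid randomized policy.

The set $S\cup O$ can be obtained by running this policy and $\pi^*$ in either order, each ignoring the other's observations. Running $\pi^*$ first and using adaptive monotonicity gives $\mathrm{OPT}\le\mathbb E[g(S\cup O)]$. Running it second and using adaptive submodularity then gives
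$$\mathrm{OPT}\le\mathbb E\Big[\sum_{t<\tau}r_tz_t+\sum_{o\in O}\Delta(o\mid S)\Big].\tag{2}$$

Now fix $\Phi$. This fixes $O$ and $D$. We claim that every item $o$ satisfies
$$\mathbb E_U[\Delta(o\mid S)]\le c(o)D/B.\tag{3}$$

- If $c(o)\ge BM/D$, then $\Delta(o\mid S)\le M\le c(o)D/B$.
- If $c(o)<BM/D$, then $c(S)+c(o)\le B$ by Lemma 1(b). So $o$ either belongs to $S$ or is a candidate at step $\tau$. In both cases $\Delta(o\mid S)\le c(o)r_\tau$, and Lemma 1(a) gives (3).

Sum (3) over $O$, use $c(O)\le B$, and substitute into (2). By Lemma 1(c),
$$\mathrm{OPT}\le\mathbb E\Big[\sum_{t<\tau}r_tz_t+D\Big]\le\lambda\,g_{avg}(\pi^1)+M.$$
Multiplying by $\gamma$ gives the bound for $\pi^s$. $\Box$

## 5. Adaptive Seed Selection Problem

We turn to P.2. Scale $g$, $c$ and $B$ together so that $B=1$. In this section $\pi^2$ selects the single seed with the largest expected revenue
$$M=\max_v\Delta_{1-c(v)}(v\mid\emptyset).$$
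By (1) and adaptive submodularity,
$$\Delta_\theta(v\mid S)\le M\quad\text{whenever }\theta\le1-c(v).\tag{4}$$

Call a policy *prudent* if it adds $v$ to $S$ only when $g(S)+c(S)+c(v)<1$.

**Lemma 2.** *Some optimal policy is prudent. When a prudent policy adds $v$ to $S$, the increment of $f$ equals the increment of $\min\{g,\theta\}$, where $\theta=1-c(S)-c(v)$.*

*Proof:* The policy knows $g(S)$. If $g(S)\ge\theta$, any continuation that adds $v$ earns at most $\theta\le f(S)$, so stopping is at least as good. If $g(S)<\theta$, then $f(S)=g(S)=\min\{g(S),\theta\}$, and $f(S\cup\{v\})=\min\{g(S\cup\{v\}),\theta\}$ by definition. $\Box$

We take $\pi^*$ to be prudent. Write its selections as $o_1,\dots,o_m$, and put
$$O_j=\{o_1,\dots,o_j\},\qquad c_j=c(o_j),\qquad\theta_j=1-c(O_j).$$
If $M=0$, then $\mathrm{OPT}=0$ by Lemma 2 and (4). We assume $M>0$.

An increment of $\min\{g,\theta\}$ is nondecreasing in $\theta$. Thus, for any chain $W_0\subseteq\dots\subseteq W_k$ and any caps $\kappa_i\ge\theta$,
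$$\min\{g(W_k),\theta\}\le g(W_0)+\sum_{i=1}^k\big(\min\{g(W_i),\kappa_i\}-\min\{g(W_{i-1}),\kappa_i\}\big).\tag{5}$$

### 5.1. Seed Selection with Small Cascades

We say that cascades are *$\varepsilon$-small* if $g(S\cup\{v\})-g(S)\le\varepsilon B$ for all $S$, $v$ and realizations. This assumption does not restrict the fees, and engagements may still consume most of the budget.

Assume $\varepsilon\le1/16$, and put $\delta=\sqrt\varepsilon$ and $b=1-2\delta$.

**Design of $\pi^3$.** Charge the $t$-th selected seed its fee plus its expected engagements:
$$z_t=c(v_t)+\Delta(v_t\mid S_{t-1}).$$
At step $t$, an unselected seed $v$ is a candidate if $\sum_{i<t}z_i+c(v)\le b$. Select a candidate maximizing $\Delta(v\mid S_{t-1})/c(v)$, and stop when none remains.

**Lemma 3.** *Let $X_1,X_2,\dots\in[0,\varepsilon]$ be an adapted sequence of bounded length, and let $\mu_t$ be the mean of $X_t$ given the past. Then $N=\sum_t(X_t-\mu_t)$ satisfies*
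$$\mathbb E[(|N|-\delta)^+]\le\frac\delta4\,\mathbb E\sum_tX_t.$$

*Proof:* Martingale differences are orthogonal, so $\mathbb E[N^2]\le\mathbb E\sum_tX_t^2\le\delta^2\,\mathbb E\sum_tX_t$. Now use $(|N|-\delta)^+\le N^2/(4\delta)$. $\Box$

**Theorem 2.** *Consider P.2 with $\varepsilon$-small cascades, where $0<\varepsilon\le1/16$. Running $\pi^3$ with probability $\lambda\gamma$ and $\pi^2$ with probability $\gamma$ earns at least $(1-4\sqrt\varepsilon)\gamma\,\mathrm{OPT}$ in expectation.*

*Proof:* Let $S_T$ be the output of $\pi^3$, and let $G=\mathbb E[g(S_T)]$. The total charge is at most $b+\varepsilon\le1-\delta$. Therefore
$$g(S_T)+c(S_T)-1\le N-\delta,\qquad\text{where } N=g(S_T)-\sum_t\Delta(v_t\mid S_{t-1}).$$
Since $f=g-(g+c-1)^+$, Lemma 3 gives
$$f_{avg}(\pi^3)\ge(1-\delta/4)G.\tag{6}$$

We charge the optimal policy in a similar way. Let
$$\mu_j=\Delta_{\theta_j}(o_j\mid O_{j-1}),\qquad Z=\sum_j(c_j+\mu_j).$$
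By Lemma 2, the revenue increments of $\pi^*$ lie in $[0,\varepsilon]$ and have conditional means $\mu_j$. Since $f(O)+c(O)\le1$, we have $Z-1\le\sum_j\mu_j-f(O)$. Lemma 3 gives
$$\mathbb E[(Z-1-\delta)^+]\le\frac\delta4\,\mathrm{OPT}.\tag{7}$$

Apply Lemma 1 to the charges $z_t$ and the ratios $r_t=\Delta(v_t\mid S_{t-1})/z_t$. Note that $r_t$ is the largest value of $\Delta/(c+\Delta)$ among the candidates at step $t$. Let $S=S_{\tau-1}$, and run $\pi^*$ after selecting $S$. We have $f(O)\le\min\{g(S\cup O),\theta_m\}$, so (5) yields
$$\mathrm{OPT}\le\mathbb E\Big[\sum_{t<\tau}r_tz_t+\sum_ju_j\Big],\qquad u_j=\Delta_{\theta_j}(o_j\mid S\cup O_{j-1}).\tag{8}$$
By adaptive submodularity, (1) and (4),
$$u_j\le\min\{\mu_j,\ \Delta(o_j\mid S),\ M\}.$$

Fix $\Phi$. If $c_j\ge bM/D$, then $u_j\le M\le(c_j+\mu_j)D/b$. Otherwise, Lemma 1(b) shows that $o_j$ belongs to $S$ or is a candidate at step $\tau$. In that case
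$$\frac{u_j}{c_j+\mu_j}\le\frac{u_j}{c_j+u_j}\le\frac{\Delta(o_j\mid S)}{c_j+\Delta(o_j\mid S)}\le r_\tau.$$
Using Lemma 1(a) and $u_j\le\mu_j$, we obtain $\mathbb E_U[u_j]\le(c_j+\mu_j)\min\{1,D/b\}$ in both cases. Hence
$$\mathbb E_U\sum_ju_j\le Z\min\{1,D/b\}\le\frac{1+\delta}{b}D+(Z-1-\delta)^+.$$

Substitute this into (8), and use (7) and Lemma 1(c):
$$(1-\delta/4)\,\mathrm{OPT}\le\frac{1+\delta}{1-2\delta}\,(\lambda G+M).$$
By (6), the mixed policy earns at least $(1-\delta/4)\gamma(\lambda G+M)$. The theorem follows because $(1-\delta/4)^2(1-2\delta)/(1+\delta)\ge1-4\delta$. $\Box$

### 5.2. Seed Selection with Unrestricted Cascades

When one cascade can exhaust the budget, we rank seeds by their marginal revenue.

**Design of $\pi^4$.** Given $S$, select a seed maximizing $\Delta_{1-c(S)-c(v)}(v\mid S)/c(v)$. Stop when this maximum is zero.

**Theorem 3.** *For every instance of P.2, $\mathrm{OPT}\le\frac52f_{avg}(\pi^4)+f_{avg}(\pi^2)$. Consequently, running $\pi^4$ with probability $5/7$ and $\pi^2$ with probability $2/7$ is a $2/7$-approximation.*

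The proof is in the Appendix.

## 6. Matching Hardness of Approximation

Our instances contain one expensive seed with a certain payoff, and many cheaper seeds that are collectively valuable only in a rare state of the world. Trying one cheaper seed reveals the state, but makes the expensive seed unaffordable. The state can also be learned at very little cost, but doing so requires solving a covering problem.

We use the following form of Feige's theorem. It comes from the proof of Theorem 5.3 in Feige (1998); see also Kapralov et al. (2013).

**Lemma 4** (Feige 1998). *Fix $\beta\in(1-1/e,1)$. Given an integer $k$ and subsets $T_1,\dots,T_d$ of an $n$-point universe, each of size $n/k$, it is NP-hard to distinguish the following cases.*

- *YES: some $k$ of the sets cover the universe.*
- *NO: any $k$ of the sets cover at most $\beta n$ points.*

**Theorem 4.** *For every constant $\xi>0$, it is NP-hard to approximate the optimal value of P.1 within the ratio $\gamma+\xi$. This holds even if $g$ is an engagement function, each $g(\cdot,\phi)$ is a coverage function, and the prior is given as an explicit list. The same holds for P.2 with $\varepsilon$-small cascades, for every fixed $\varepsilon>0$. In either problem, no randomized polynomial-time policy achieves the ratio $\gamma+\xi$ unless NP = RP.*

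*Proof:* Fix rationals $0<\eta<1/100$ and $1-1/e<\beta\le1-1/e+\eta$. Then $\beta<2/3$. Fix an integer $q$ with $(2/3)^q\le\eta^2$. Take an instance from Lemma 4. We may assume $k\ge\eta^{-2}$, since otherwise exhaustive search decides it.

**Construction.** Let $X$ be a bit with $\Pr[X=1]=\eta$. Let the *shares* $y_1,\dots,y_q$ be uniform bits conditioned on $y_1\oplus\dots\oplus y_q=X$. Independently, draw $q$ independent uniform points $\omega_1,\dots,\omega_q$ of the universe. There are $(2n)^q$ outcomes, so the prior can be listed in polynomial time.

Put $B=k(k+2)$ and $h=\lceil\beta\eta n\rceil$. The items are as follows, where $1\le j\le d$.

| Item | Fee | Points covered | State |
|---|---|---|---|
| Scout $j$ | $1$ | none | $\{(\ell,y_\ell):\omega_\ell\in T_j\}$ |
| Ordinary seed $j$ | $k+1$ | $T_j$ if $X=1$, and $T_1$ if $X=0$ | $X$ |
| Star | $k(k+1)$ | $h$ additional points | constant |

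Let $g(S)$ be the number of points covered. A feasible set contains at most $k$ ordinary seeds. A feasible set containing the star contains no ordinary seed and at most $k$ scouts. Every feasible set has value at most $n$.

**The utility is an engagement function.** The states of $S$ determine both $g(S)$ and $g(S\cup\{v\})$ for every $v$. If $S$ contains an ordinary seed, this is because $X$ is known. If it does not, then any one ordinary seed adds exactly $n/k$, whatever $X$ is. Thus, in every realization,
$$\Delta_\theta(v\mid S)=\min\{g(S\cup\{v\}),\theta\}-\min\{g(S),\theta\}.$$
A truncated coverage function is monotone and submodular, so Definition 2 holds.

**The YES case.** Select the $k$ scouts of a cover. They reveal every share, and hence $X$. If $X=1$, select the $k$ ordinary seeds of the cover. Otherwise select the star. The total fee is $B$, and
$$\mathrm{OPT}\ge\eta n+(1-\eta)h\ge\eta n\,(1+\beta-\eta).\tag{9}$$

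**The NO case.** Fix a deterministic feasible policy. Its *opening* is the longest initial part of its run that consists of at most $k$ scouts and no other item.

We first bound the probability that the opening reveals every share. During the opening, let $x$ be the fraction of the universe outside the sets $T_j$ of the selected scouts. Let $K$ be the number of unseen shares. We always have $x\ge1-\beta>1/3$.

Given the history, the points $\omega_\ell$ of the unseen shares are independent and uniform on this remaining part of the universe. If the next scout reduces $x$ to $x'$, each unseen share stays unseen independently with probability $x'/x$. Since
$$\Big(1-\frac{x'}x\Big)+\frac{x'}x\Big(1-\frac1{3x'}\Big)=1-\frac1{3x},$$
the quantity $(1-\frac1{3x})^K$ is a nonnegative martingale. It starts at $(2/3)^q$ and equals $1$ when $K=0$. So the opening reveals every share with probability at most $\eta^2$.

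Now condition on an opening that leaves a share unseen. This history specifies only an event about the points $\omega_\ell$ and the values of a proper subset of the shares. It is therefore independent of $X$. There are two possibilities.

- The policy selects the star next. Its final value is then $h$.
- The policy stops, selects an ordinary seed, or selects a $(k+1)$-st scout. It then never selects the star, and its conditional expected value is at most $\eta\beta n+n/k$.

Since $n\ge k\ge\eta^{-2}$, both values are at most $\eta n(\beta+\eta)$. Openings that reveal every share contribute at most $\eta^2n$. Hence
$$\mathrm{OPT}\le\eta n\,(\beta+2\eta).\tag{10}$$
As $\eta\to0$, the ratio of (10) to (9) tends to
$$\frac{1-1/e}{2-1/e}=\gamma.$$
This proves the claim about the optimal value of P.1.

**The revenue objective.** We may assume $\varepsilon\le1$. Multiply all fees by an integer $L>(n+h)/\varepsilon$, and use the budget $LB+n+h$. Sets that were feasible now have revenue exactly $g(S)$, and all other sets have negative revenue. Stopping a policy just before it leaves the old feasible family can only improve it. The optimal value is therefore unchanged, and cascades are $\varepsilon$-small.

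**Policies.** Choose $\eta$ so that the ratio of (10) to (9) is below $\gamma+\xi/2$. A policy with ratio $\gamma+\xi$, stopped as above in the case of P.2, takes values in $[0,n]$. Its expected value in the YES case exceeds the bound (10) by $\Omega(n)$. A constant number of simulated runs distinguishes the two cases with bounded error. This gives NP $\subseteq$ BPP, and hence NP = RP. $\Box$

## 7. Conclusion

Unless NP = RP, the best polynomial-time ratio for monotone adaptive submodular maximization under a hard budget is $(e-1)/(2e-1)$, compared with $1-1/e$ without adaptivity. The same constant is the threshold for advertising revenue over all engagement functions, in the limit of small cascades. Two questions are left open here. One is the threshold for unrestricted cascades, which lies between $2/7$ and $(e-1)/(2e-1)$. The other is how the threshold improves when the largest fee is bounded away from the budget.

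## Appendix. Proof of Theorem 3

*Proof:* By (1), $\pi^4$ is prudent. Define the *finishing position* of a seed in a run as the total fee paid in that run up to and including that seed. The optimal seed $o_j$ finishes at $p_j=c(O_j)$, and we put $p_0=0$.

For $s\ge0$, let $S(s)$ be the set of seeds of $\pi^4$ that finish by position $s$, and put
$$r(s)=\max_v\frac{\Delta_{1-c(S(s))-c(v)}(v\mid S(s))}{c(v)}.$$
This is the benefit-cost ratio of the next greedy seed, or zero if there is none. By Lemma 2,
$$f_{avg}(\pi^4)=\mathbb E\int_0^\infty r(s)\,ds.$$

Merge the runs of $\pi^4$ and $\pi^*$ in order of finishing position, placing greedy seeds first in a tie. This is a valid policy, because the next seed of each run is determined by that run's own observations. Give each seed a cap equal to one minus its finishing position. These caps are nonincreasing along the merged run.

Let $W_j$ be the set selected in the merged run before $o_j$, and let $u_j=\Delta_{\theta_j}(o_j\mid W_j)$. Apply (5) to the merged run up to $o_m$, starting from the empty set. Adding the nonnegative increments of any later greedy seeds preserves the inequality. By adaptive submodularity, the conditional mean increment of each greedy seed is at most its value in the greedy run alone. Thus
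$$\mathrm{OPT}\le f_{avg}(\pi^4)+\mathbb E\sum_ju_j.$$
It remains to show that, in every realization,
$$\sum_ju_j\le\frac32\int_0^\infty r(s)\,ds+M.\tag{11}$$

For $0\le s\le p_j$, we have $S(s)\subseteq W_j$ and $c(S(s))\le s$. Hence
$$c_j\,r(s)\ge\Delta_{1-s-c_j}(o_j\mid W_j).$$
Let $\sigma_j=\theta_j-g(W_j)$. By (1), $u_j=0$ if $\sigma_j\le0$. If $\sigma_j>0$, then (1) and the concavity of $x\mapsto\min\{Y,x\}$ give
$$c_j\,r(s)\ge u_j\qquad\text{for }0\le s\le p_{j-1},\tag{12}$$
$$c_j\,r(s)\ge\Big(1-\frac{s-p_{j-1}}{\sigma_j}\Big)u_j\qquad\text{for }p_{j-1}\le s\le p_j.\tag{13}$$

Let $\ell$ be the first index with $\sigma_\ell<\frac32c_\ell$. For $j<\ell$, integrating (13) gives
$$u_j\le\frac32\int_{p_{j-1}}^{p_j}r(s)\,ds.$$
If there is no such index $\ell$, this bound holds for every $j$ and proves (11).

Otherwise, $u_\ell\le M$ by (4). Any $j>\ell$ with $u_j>0$ satisfies
$$0<\sigma_j\le\sigma_\ell-(p_j-p_\ell).$$
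These seeds therefore have total fee less than $\frac32c_\ell$. By (12), each of them has $u_j/c_j\le r(s)$ throughout $[p_{\ell-1},p_\ell]$. It follows that
$$\sum_{j>\ell}u_j\le\frac32\int_{p_{\ell-1}}^{p_\ell}r(s)\,ds.$$
Adding the bounds for $j<\ell$, $j=\ell$ and $j>\ell$ proves (11). $\Box$
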